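# AN EXACT LINEAR PROGRAM FOR ZERO-SUM DIFFERENTIAL GAMES

Claude

*Autonomous unpublished manuscript*

*Abstract.* We consider finite-horizon, two-person zero-sum differential games, deterministic or stochastic, with compact control sets and bounded Lipschitz data. To such a game we attach a single linear program $(P)$, over measures on finite-dimensional sets, and a dual $(P^*)$, over smooth functions. We prove that $(P)$ is solvable and that $\min(P)=\sup(P^*)$ is the lower value of the game. No convexity, ellipticity or Isaacs condition is assumed. For deterministic polynomial games with regular semialgebraic control sets and trajectories confined to a compact set, the sum-of-squares restrictions of $(P^*)$ are semidefinite programs whose values converge to the lower value at an algebraic rate.

*Mathematics Subject Classification*: 49N70, 91A23, 49L25, 90C05, 90C22.

*Key words and phrases*: differential games, Isaacs equation, occupation measures, duality, sums of squares.

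## 1. Introduction

Hernández-Hernández, Hernández-Lerma and Taksar [11] proved that a deterministic optimal control problem is equivalent to a linear program over occupation measures. By duality, its value function is the supremum of the smooth subsolutions of the dynamic programming equation. Results of this type underlie the convex methods that compute certified global bounds in nonlinear control [19].

These results depend on there being one decision maker. With an opponent, the Hamiltonian is neither convex nor concave, and the smooth subsolutions need not form a convex set. Their supremum can be strictly smaller than the value (Example 2.2).

We show that a game is nevertheless equivalent to a linear program, once two variables are added to the state. One is the current control $v$ of the maximizer, which is resampled at random. The other is a scalar budget $z$, out of which the minimizer must pay the cost almost surely. Let $J^*$ be the lower value function, and assume compact control sets and bounded Lipschitz data. We prove:

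(i) The linear program $(P)$ of Section 3 is solvable, and

$$(1.1)\qquad \sup(P^*)=\min(P)=J^*(0,x_0).$$

(ii) One function $\Phi\ge0$, of class $C^\infty$ in $(t,x,z)$, satisfies the homogeneous constraints of $(P^*)$ and determines the whole value function:

$$(1.2)\qquad J^*(t,x)=\min\{z:\ \Phi(t,x,z,\cdot)\equiv0\}.$$

(iii) For deterministic polynomial games satisfying (H3)–(H4) of Section 7, the value $r_d$ of an explicit semidefinite program of degree $d$ satisfies

$$(1.3)\qquad 0\le J^*(0,x_0)-r_d\le Cd^{-\gamma}\quad\text{for some }\gamma>0 .$$

Under the Isaacs condition, and with (H4) for both players, there are also upper bounds converging at an algebraic rate.

In (i) and (ii) both players may control the diffusion coefficient, which may be degenerate or zero.

*Related literature.* For one controller, linear programming formulations are developed in [9, 11, 17, 24]. The semidefinite hierarchy is due to [19], and rates for it are given in [15, 22]. For two players, Goreac and Serea [10] use occupation measures when the dynamics are separated, and obtain a min–max problem over measures. The sequence form [23] is a linear program for finite games, but its variables are indexed by histories. Semidefinite hierarchies for static polynomial games appear in [18]. We know of no earlier exact linear program on a finite-dimensional state space, and no earlier convergent semidefinite hierarchy, for general nonlinear differential games.

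Several ingredients are borrowed. The replacement of a control by an exogenous jump process is due to Bouchard [3] and Kharroubi and Pham [14], in one-player problems. The budget with a controlled martingale part comes from stochastic target theory [4]. The link between almost sure and worst-case control is used in [2]. Section 6 adapts Ishii's version of Perron's method [12]. The use of exponentials to turn maxima into sums, as in Section 7, is familiar from risk-sensitive control [7] and from finite games [21].

*Organization of the paper.* Section 2 describes the game, and Section 3 the two linear programs. Section 4 shows that there is no duality gap. In Section 5 we deduce (1.1) from (1.2), which is proved in Section 6. Section 7 contains the proof of (1.3).

## 2. The differential game

**Remark 2.1.** *Notation.* We fix $T>0$ and put $\Sigma:=[0,T]\times\mathbb R^n$, with points $\xi=(t,x)$. The minimizer and the maximizer have nonempty compact control sets $U\subset\mathbb R^{m'}$ and $V\subset\mathbb R^m$. We write $C(Y)$ for the bounded continuous functions on $Y$, $\|\cdot\|$ for the supremum norm, and $\nabla$ for the gradient in $x$.

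*The game.* Let $B$ be a Brownian motion. The state and the cost are

$$dx(s)=f(s,x(s),\mathbf u(s),\mathbf v(s))\,ds+\sigma(s,x(s),\mathbf u(s),\mathbf v(s))\,dB(s),\qquad x(t)=x,$$

$$J(t,x;\mathbf u,\mathbf v):=\mathbb E\Big[\int_t^T l_0(s,x(s),\mathbf u(s),\mathbf v(s))\,ds+L_0(x(T))\Big].$$

The *lower value* is

$$J^*(t,x):=\inf_\alpha\sup_{\mathbf v}J(t,x;\alpha[\mathbf v],\mathbf v),$$

where $\alpha$ runs over the nonanticipative strategies of the minimizer [8]. When $\sigma=0$, the controls are measurable functions of time [6]. In Sections 2–6 we assume:

**(H1)** $f$, $\sigma$ and $l_0$ are bounded and uniformly continuous on $\Sigma\times U\times V$, and Lipschitz in $(t,x)$ uniformly in $(u,v)$.

**(H2)** $L_0$ is bounded and Lipschitz.

*The Isaacs equation.* For $\psi\in C^2$ put

$$G^{u,v}\psi:=\partial_t\psi+f\cdot\nabla\psi+\tfrac12\operatorname{tr}(\sigma\sigma^{\top}D_x^2\psi)+l_0 .$$

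The equation is

$$(2.1)\qquad \max_{v\in V}\min_{u\in U}G^{u,v}\psi=0\quad\text{in }(0,T)\times\mathbb R^n .$$

A lower semicontinuous function $w$ is a *viscosity supersolution* if $\max_v\min_uG^{u,v}\psi\le0$ at each local minimum of $w-\psi$ in $(0,T)\times\mathbb R^n$. Subsolutions are defined with local maxima and the opposite inequality. It makes no difference whether the test functions $\psi$ are $C^2$ or $C^\infty$. We use two standard facts.

**(F1)** [6, 8] The function $J^*$ is bounded, continuous, and Lipschitz in $x$ uniformly in $t$. It is a viscosity solution of (2.1), and $J^*(T,\cdot)=L_0$. If $\sigma=0$, it is Lipschitz in $(t,x)$. These bounds depend only on $T$ and on the bounds and Lipschitz constants of the data.

**(F2)** [5, 13] If $w$ is bounded and lower semicontinuous on $\Sigma$, is a viscosity supersolution of (2.1), and satisfies $w(T,\cdot)\ge L_0$, then $w\ge J^*$ on $(0,T]\times\mathbb R^n$.

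The characterization of $J^*$ in [11] fails for games. The cause is the classical insufficiency of continuous feedback [16].

**Example 2.2.** Take $n=T=1$, $U=V=[-1,1]$, $\sigma=0$, $l_0=0$ and

$$f=(1-t)u+tv,\qquad L_0(x)=\min(|x|,1).$$

At time $1/2$ the maximizer can choose $v=\pm1$ with the sign of $x(1/2)$ and keep it. Hence $J^*(0,0)\ge1/4$.

Now let $\psi\in C^1$ be a subsolution, that is, $\partial_t\psi+(2t-1)|\partial_x\psi|\ge0$ and $\psi(1,\cdot)\le L_0$. By Peano's theorem, solve

$$\dot y=(2t-1)\tanh(\partial_x\psi(t,y)/\varepsilon)\ \text{ on }[1/2,1],\qquad y(1)=0 .$$

Then $|y(1/2)|\le1/4$, so $y$ extends to $[0,1/2]$ with $y(0)=0$ and $|\dot y|\le1-2t$. Along $y$ we have $\frac d{dt}\psi\ge-\varepsilon$. Letting $\varepsilon\to0$ gives $\psi(0,0)\le0$.

## 3. The linear programming formulation

*The enlarged state space.* Fix a probability measure $\pi$ on $V$ with full support, and let $\Lambda$ be any Lipschitz constant of $J^*$ in $x$. Put

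$$M:=\|L_0\|+T\|l_0\|+1,\qquad Z:=[-M,M],$$

$$E:=\Sigma\times Z\times V,\qquad S:=E\times U\times\{p\in\mathbb R^n:|p|\le\Lambda\}.$$

Note that $|J^*|\le M-1$. Let $\mathcal T$ be the space of functions $\varphi(t,x,z,v)$ on $E$ whose derivatives in $(t,x,z)$ of orders $0,1,2$ exist and belong to $C(E)$. We write

$$\bar\varphi(t,x,z):=\int_V\varphi(t,x,z,v)\,\pi(dv),\qquad \varphi_T(x,v):=\varphi(T,x,L_0(x),v).$$

Let $\Gamma$ be the matrix $\sigma$ with the row $p^\top\sigma$ appended. Define the linear operator $A:\mathcal T\to C(S)$ by

$$(3.1)\qquad A\varphi:=\partial_t\varphi+f\cdot\nabla\varphi-l_0\,\partial_z\varphi+\tfrac12\operatorname{tr}\big(\Gamma\Gamma^\top D^2_{(x,z)}\varphi\big)+\bar\varphi-\varphi .$$

If $\sigma=0$, the variable $p$ plays no role. For functions $\psi(t,x)$, $\beta(v)$ and $g$ of one variable, the chain rule gives

$$(3.2)\qquad A[\beta\, g(\psi-z)]=\beta\Big[g'\,G^{u,v}\psi+\tfrac12g''\,|\sigma^\top(\nabla\psi-p)|^2\Big]+(\bar\beta-\beta)\,g ,$$

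where $g$, $g'$ and $g''$ are evaluated at $\psi-z$.

*Linear programs.* We take the initial data to be $(0,x_0)$, which is no loss of generality. The unknowns of $(P)$ are finite nonnegative Borel measures $\mu$ on $S$, $\kappa$ on $E$, $\nu$ on $\mathbb R^n\times V$, and $\eta$ on $Z$.

$(P)$ minimize $\int z\,d\eta$, subject to $\eta(Z)=1$ and

$$(3.3)\qquad \int\varphi_T\,d\nu-\int A\varphi\,d\mu+\int\partial_z\varphi\,d\kappa=\int\bar\varphi(0,x_0,z)\,\eta(dz)\qquad\forall\varphi\in\mathcal T.$$

$(P^*)$ maximize $r$ over $(r,\varphi)\in\mathbb R\times\mathcal T$, subject to

$$(3.4)\qquad A\varphi\ge0,\qquad \partial_z\varphi\le0,\qquad \varphi_T\le0,$$

$$(3.5)\qquad z+\bar\varphi(0,x_0,z)\ge r\qquad\forall z\in Z.$$

Let $\mathcal K$ be the convex cone of the functions in $\mathcal T$ that satisfy (3.4). It does not depend on $x_0$.

The following interpretation is not used in the proofs. The variable $v$ is redrawn from $\pi$ at the times of a Poisson process. The minimizer observes $v$ and chooses $u$ and $p$. The budget follows $dz=-l_0\,ds+p\cdot\sigma\,dB$, and part of it may be discarded. At time $T$ it must equal $L_0(x(T))$. Then $\eta$ is the law of the initial budget, $\mu$ is the occupation measure, $\kappa$ records the discarded budget, and $\nu$ is the terminal law.

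Taking $\varphi=z$ in (3.3) shows that the objective of $(P)$ equals

$$\int l_0\,d\mu+\int L_0\,d\nu+\kappa(E).$$

If $V$ is a point, the pairs $\varphi=\psi(t,x)-z$, $r=\psi(0,x_0)$ give back the dual constraints of [9, 11].

*Consistency.* The pair $(-M,0)$ is feasible for $(P^*)$. For $\varphi\in\mathcal K$ the left side of (3.3) is nonpositive. Integrating (3.5) against $\eta$ therefore gives weak duality,

$$(3.6)\qquad \sup(P^*)\le\inf(P).$$

The consistency of $(P)$ is part of Theorem 4.1. It will follow from the next bound.

**LEMMA 3.1.** *If $\varphi\in\mathcal K$, then $\varphi(t,x,z,v)\le0$ whenever $z\ge J^*(t,x)$. In particular, $\sup(P^*)\le J^*(0,x_0)$.*

**Proof.** Suppose the first assertion fails. By monotonicity and continuity, $\varphi(t,x,J^*(t,x),v)>0$ at some point with $t>0$. Put

$$\phi:=\varphi-\varepsilon\big[z+M+(1+|x|^2)^{1/2}+C(T-t)+1/t\big].$$

If $C$ is large, then for every $\varepsilon>0$ we have $A\phi>0$, $\partial_z\phi<0$ and $\phi_T<0$. For small $\varepsilon$, the function $\phi(t,x,J^*(t,x),v)$ has a positive maximum $a$, attained at a point $(t_1,x_1,v_1)$ with $0<t_1<T$.

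Let $z_1:=J^*(t_1,x_1)$, an interior point of $Z$. The implicit function theorem gives a $C^2$ function $\psi$, defined near $(t_1,x_1)$, such that

$$(3.7)\qquad \phi(t,x,\psi(t,x),v_1)=a,\qquad \psi(t_1,x_1)=z_1 .$$

Since $\phi$ is strictly decreasing in $z$, we have $\psi\le J^*$ near $(t_1,x_1)$. Hence $p_1:=\nabla\psi(t_1,x_1)$ satisfies $|p_1|\le\Lambda$. By the supersolution property in (F1), there is $u_1\in U$ with $G^{u_1,v_1}\psi(t_1,x_1)\le0$.

Differentiate (3.7) once in $t$ and twice in $x$. At the point $(t_1,x_1,z_1,v_1,u_1,p_1)$ of $S$ this gives

$$A\phi=(-\partial_z\phi)\,G^{u_1,v_1}\psi+(\bar\phi-\phi).$$

The first term is nonpositive. So is the second, because $v_1$ maximizes $\phi(t_1,x_1,z_1,\cdot)$. This contradicts $A\phi>0$.

For the last assertion, take $z=J^*(0,x_0)$ in (3.5). ∎

## 4. Absence of duality gap

**THEOREM 4.1.** *Under* (H1)–(H2), *the program $(P)$ has an optimal solution and $\min(P)=\sup(P^*)$.*

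**Proof.** Let $\mathcal Y:=C(S)\times C(E)\times C(\mathbb R^n\times V)\times C(Z)$, with the pointwise order. Put

$$\mathcal L(r,\varphi):=\big(-A\varphi,\ \partial_z\varphi,\ \varphi_T,\ r-\bar\varphi(0,x_0,\cdot)\big),\qquad c:=(0,0,0,z).$$

The constraints of $(P^*)$ read $\mathcal L(r,\varphi)\le c$. Its value $r^*$ is finite by Lemma 3.1.

Let $\theta:=(2M+2\|l_0\|)^{-1}$ and $\varphi^\circ:=t-T-1-\theta z$. Then

$$A\varphi^\circ\ge\tfrac12,\qquad \partial_z\varphi^\circ=-\theta,\qquad \varphi^\circ_T\le-\tfrac12 .$$

Thus, for $r$ sufficiently negative, $c-\mathcal L(r,\varphi^\circ)$ is an interior point of the positive cone of $\mathcal Y$. By the Lagrange multiplier theorem [20, §8.3], there is a positive functional $\lambda=(\lambda_1,\dots,\lambda_4)$ on $\mathcal Y$ such that

$$r+\langle\lambda,c-\mathcal L(r,\varphi)\rangle\le r^*\qquad\forall (r,\varphi)\in\mathbb R\times\mathcal T.$$

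By linearity this means

$$(4.1)\qquad \langle\lambda,\mathcal L(r,\varphi)\rangle=r\quad\forall(r,\varphi),\qquad\langle\lambda,c\rangle\le r^* .$$

We check that the $\lambda_i$ are measures. Let $h:\mathbb R^n\to[0,1]$ be smooth, with $h=0$ for $|x|\le1$ and $h=1$ for $|x|\ge2$. For $R>1+|x_0|$ put $h_R(x):=h(x/R)$. Then $A(h_R\varphi^\circ)\ge h_R/2-C/R$, with $C$ independent of $R$. Applying (4.1) to $(0,h_R\varphi^\circ)$ gives

$$\tfrac12\langle\lambda_1,h_R\rangle+\theta\langle\lambda_2,h_R\rangle+\tfrac12\langle\lambda_3,h_R\rangle\le (C/R)\langle\lambda_1,1\rangle .$$

So $\lambda_1,\lambda_2,\lambda_3$ are tight. By the Riesz theorem, $\lambda$ is represented on all of $\mathcal Y$ by finite nonnegative measures $(\mu,\kappa,\nu,\eta)$.

Now (4.1) says that $\eta(Z)=1$, that (3.3) holds, and that $\int z\,d\eta\le r^*$. Together with (3.6), this proves the theorem. ∎

## 5. Equivalence of $(P)$ and the game

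**THEOREM 5.1.** *Under* (H1)–(H2),

$$\min(P)=\sup(P^*)=J^*(0,x_0).$$

The proof rests on the following theorem, which is established in Section 6. Since $\pi$ has full support, it contains (1.2).

**THEOREM 5.2.** *Under* (H1)–(H2), *there is a nonnegative $\Phi\in\mathcal K$, of class $C^\infty$ in $(t,x,z)$, such that on $\Sigma\times Z$*

$$(5.1)\qquad \bar\Phi(t,x,z)>0\iff z<J^*(t,x).$$

*Moreover, $A\Phi>0$ at all points of $S$ where $z<J^*(t,x)$.*

**Proof of Theorem 5.1.** Let $0<\varepsilon<1$ and $r:=J^*(0,x_0)-\varepsilon\in Z$. By (5.1) there is $N>0$ with $N\bar\Phi(0,x_0,r)\ge2M$.

The pair $(r,N\Phi)$ satisfies (3.5). For $z\ge r$ this is because $\Phi\ge0$. For $z\le r$, monotonicity gives $z+N\bar\Phi(0,x_0,z)\ge M\ge r$.

Hence $\sup(P^*)\ge J^*(0,x_0)$. Lemma 3.1 and Theorem 4.1 complete the proof. ∎

**COROLLARY 5.3.** *For every feasible solution of $(P)$, the measure $\mu$ is carried by $\{z\ge J^*(t,x)\}$ and $\eta$ is carried by $[J^*(0,x_0),M]$. The solution is optimal if and only if $\eta$ is the Dirac measure at $J^*(0,x_0)$.*

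**Proof.** With $\varphi=\Phi$, each term on the left of (3.3) is nonpositive and the right side is nonnegative. So all of them vanish. Now use Theorems 5.2 and 5.1. ∎

## 6. Construction of the smooth certificate

Let $\mathcal K^+$ be the set of nonnegative $\varphi\in\mathcal K$ with two further properties:

* the derivatives of $\varphi$ in $(t,x,z)$ of all orders belong to $C(E)$;
* $A\varphi>0$ at every point of $S$ at which $\bar\varphi>0$.

This set contains $0$ and is closed under sums and positive multiples. Define

$$O:=\bigcup_{\varphi\in\mathcal K^+}\{\bar\varphi>0\}\subset\Sigma\times Z,\qquad w(t,x):=\min\{z\in Z:(t,x,z)\notin O\}.$$

The set $O$ is relatively open, and by Lemma 3.1 it lies in $\{z<J^*\}$. Since the functions $\bar\varphi$ are nonincreasing in $z$, we have $O=\{z<w\}$. Hence $w$ is lower semicontinuous and $-M\le w\le J^*$.

**LEMMA 6.1.** *Let $\psi\in C^\infty(\mathbb R^{n+1})$. Suppose that $w-\psi$ has a local minimum, relative to $\Sigma$, at $\xi_1=(t_1,x_1)$, and that $\max_v\min_uG^{u,v}\psi(\xi_1)>0$. Then $t_1=T$ and $w(\xi_1)\ge L_0(x_1)$.*

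**Proof.** Suppose that $t_1<T$ or $w(\xi_1)<L_0(x_1)$. We may assume that $\psi(\xi_1)=w(\xi_1)$. For $\rho>0$ put

$$\tilde\psi:=\psi-|\xi-\xi_1|^4+\rho^4,\qquad D:=\{\xi\in\Sigma:|\xi-\xi_1|\le3\rho\}.$$

If $\rho$ is small, there are $\varepsilon>0$ and a nonempty relatively open set $V_1\subset V$ such that:

(a) $G^{u,v}\tilde\psi\ge\varepsilon$ on $D$ for all $u\in U$ and $v\in V_1$;

(b) $\tilde\psi(\xi)<w(\xi)$ if $\xi\in D$ and $|\xi-\xi_1|\ge2\rho$;

(c) $\tilde\psi(T,x)<L_0(x)$ if $(T,x)\in D$.

Choose a smooth function $\chi(\xi)\ge0$ that equals $1$ for $|\xi-\xi_1|\le2\rho$ and is supported in $\{|\xi-\xi_1|<3\rho\}$. Choose a continuous function $\beta\ge0$ on $V$ that vanishes outside $V_1$ and is not identically zero. Since $\pi$ has full support, $\bar\beta>0$. With $N:=\max(1,1/\varepsilon)$, let

$$g(s):=\exp(Ns-1/s)\ \ (s>0),\qquad g(s):=0\ \ (s\le0).$$

Then $g\in C^\infty$ and $g'\ge Ng$. Also $g''\ge0$, because $(N+s^{-2})^2\ge2s^{-3}$ for $s>0$. Define

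$$\varphi_1:=\chi(\xi)\,\beta(v)\,g(\tilde\psi(\xi)-z).$$

We have $\varphi_1\ge0$ and $\partial_z\varphi_1\le0$, and (c) gives $(\varphi_1)_T=0$.

By (b), the compact set

$$K:=\{(\xi,z)\in D\times Z:\ |\xi-\xi_1|\ge2\rho,\ z\le\tilde\psi(\xi)\}$$

is contained in $O$. We claim that

$$(6.1)\qquad A\varphi_1\ge\bar\varphi_1\qquad\text{whenever }(\xi,z)\notin K.$$

Indeed, if $|\xi-\xi_1|<2\rho$, then (3.2) and (a) give

$$A\varphi_1\ge\beta(\varepsilon N-1)g+\bar\beta g\ge\bar\varphi_1 .$$

Near any other point outside $K$, the function $\varphi_1$ vanishes for all $v$.

By compactness, a finite sum $\varphi_0$ of elements of $\mathcal K^+$ satisfies $\bar\varphi_0>0$ on $K$. The points of $S$ with $(\xi,z)\in K$ form a compact set on which $A\varphi_0>0$. Hence, for small $\delta>0$, the function $\varphi:=\varphi_0+\delta\varphi_1$ satisfies $A\varphi>0$ on that set.

Elsewhere, (6.1) gives $A\varphi\ge A\varphi_0+\delta\bar\varphi_1$. This is nonnegative, and it is positive wherever $\bar\varphi>0$. Therefore $\varphi\in\mathcal K^+$. But

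$$\bar\varphi(\xi_1,w(\xi_1))\ge\delta\bar\beta\, g(\rho^4)>0,$$

which contradicts the definition of $w$. ∎

**LEMMA 6.2.** *We have $w=J^*$ on $\Sigma$.*

**Proof.** By Lemma 6.1, $w$ is a viscosity supersolution of (2.1). It remains to examine the times $T$ and $0$. Fix $x_1\in\mathbb R^n$ and $\varepsilon>0$. Choose $C>0$, depending on $\varepsilon$, so that

$$\psi_0:=Ct-|x-x_1|^2/\varepsilon$$

satisfies $G^{u,v}\psi_0>0$ for all $(u,v)$ whenever $|x-x_1|^2\le2M\varepsilon$.

*The time $T$.* Let $(t',x')$ minimize $w-\psi_0$ over $\Sigma$. Comparison with the point $(T,x_1)$ gives $|x'-x_1|^2\le2M\varepsilon$ and $w(t',x')\le w(T,x_1)$. By Lemma 6.1, $t'=T$ and $L_0(x')\le w(T,x_1)$. Letting $\varepsilon\to0$, we obtain $w(T,\cdot)\ge L_0$. By (F2), $w\ge J^*$ for $t>0$.

*The time $0$.* For $\delta>0$, let $(t',x')$ minimize $w-\psi_0+t^2/\delta$ over $\Sigma$. Then

$$(6.2)\qquad w(t',x')+|x'-x_1|^2/\varepsilon-Ct'+t'^2/\delta\le w(0,x_1).$$

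If $t'=0$, then $|x'-x_1|^2\le2M\varepsilon$, and Lemma 6.1 applied to $\psi_0-t^2/\delta$ gives a contradiction. So $t'>0$, and (6.2) yields

$$J^*(t',x')-Ct'\le w(0,x_1).$$

It also shows that $t'\to0$ as $\delta\to0$, and that $|x'-x_1|^2\le\varepsilon(2M+Ct')$. Let $\delta\to0$ and then $\varepsilon\to0$. By continuity, $J^*(0,x_1)\le w(0,x_1)$. ∎

**Proof of Theorem 5.2.** By Lemma 6.2, $O=\{z<J^*\}$. By Lindelöf's theorem, $O=\bigcup_j\{\bar\varphi_j>0\}$ for some sequence $\varphi_j\in\mathcal K^+$. Choose $c_j>0$ so small that the derivatives of $c_j\varphi_j$ in $(t,x,z)$ of order at most $j$ are bounded by $2^{-j}$. Then $\Phi:=\sum_jc_j\varphi_j$ belongs to $\mathcal K^+$, and $\{\bar\Phi>0\}=O$. ∎

## 7. Approximation of the value by semidefinite programs

In this section (H1)–(H2) are replaced by the following hypotheses.

**(H3)** $\sigma=0$, and $f$, $l_0$, $L_0$ are polynomials. There is a compact set $X$ containing all trajectories that start from $(0,x_0)$. Each of $X$, $U$, $V$ is defined by finitely many polynomial inequalities, one of which is a ball constraint.

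**(H4)** There is $c>0$ such that $\pi\{v':|v'-v|\le\rho\}\ge c\rho^m$ for all $v\in V$ and $0<\rho\le1$.

For example, (H4) holds for the uniform distribution on a finite set or on a convex body.

We now take $M:=\max|L_0|+2T\max|l_0|+1$, with maxima over $[0,T]\times X\times U\times V$. We describe $[0,T]$ by $t(T-t)\ge0$, and $Z=[-M,M]$ by $M^2-z^2\ge0$.

Let $Y$ be a product of some of these five sets, and let $h_i\ge0$ be the inequalities defining its factors. Denote by $\mathcal Q_d(Y)$ the set of polynomials $s_0+\sum_is_ih_i$, where the $s_i$ are sums of squares and each summand has degree at most $d$.

$(P_d^*)$ maximize $r$ over $r\in\mathbb R$ and polynomials $\varphi(t,x,z,v)$ of degree at most $d$, subject to

$$A\varphi\in\mathcal Q_d([0,T]\times X\times Z\times V\times U),\qquad -\partial_z\varphi\in\mathcal Q_d([0,T]\times X\times Z\times V),$$

$$-\varphi_T\in\mathcal Q_d(X\times V),\qquad z+\bar\varphi(0,x_0,z)-r\in\mathcal Q_d(Z).$$

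This is a finite semidefinite program, built from the data and the moments of $\pi$. For $d\ge2$ the pair $(-M,0)$ is feasible. The value $r_d$ is nondecreasing in $d$.

**THEOREM 7.1.** *Under* (H3)–(H4) *there are $C,\gamma>0$, depending on the data, such that*

$$0\le J^*(0,x_0)-r_d\le Cd^{-\gamma}\qquad\forall d\ge2 .$$

Fix $R$ such that $R^2-|y|^2\in\mathcal Q_2(Y)$ for all the products $Y$. Below, "the cube" means the set on which every coordinate of the variables under consideration lies in $[-R,R]$. The letter $C$ denotes constants that may change from line to line.

Multiply $f$, $l_0$ and $L_0$ by a smooth, compactly supported cutoff $\chi(x)\ge0$ equal to $1$ on the cube. This changes neither $J^*(0,x_0)$ nor the constraints of $(P_d^*)$. It makes (H1)–(H2) hold on every bounded time interval.

We shall use the following form of [1, Theorem 1.7].

**(F3)** Let $Y$ be one of these products, in at least two variables. Let $h$ be a polynomial of degree at most $D$, where $D\geq1$, such that $h\ge h_*>0$ on $Y$ and $|h|\le h^*$ on the cube. Then $h\in\mathcal Q_d(Y)$ for $d\ge C(Dh^*/h_*)^C$, where $C$ depends only on $R$ and on the description of $Y$.

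The first lemma also shows how the maximizer can use a dual solution.

**LEMMA 7.2.** *If $(r,\varphi)$ is feasible for $(P_d^*)$, then $r\le J^*(0,x_0)$.*

**Proof.** Put $z_0:=J^*(0,x_0)$. It suffices to rule out $a:=\max_v\varphi(0,x_0,z_0,v)>0$.

Let $\alpha$ be a strategy, and let $(t_i)$ be a partition of $[0,T]$ of mesh $h$. Along the play put $z(s):=z_0-\int_0^sl_0$, which stays in $Z$. On $[t_i,t_{i+1})$ let $\mathbf v$ be a constant $v_i$ that maximizes $\varphi(t_i,x(t_i),z(t_i),\cdot)$. This defines $\mathbf v$ inductively, because $\alpha$ is nonanticipative.

At time $t_i$ we have $\varphi-\bar\varphi\ge0$. Therefore, almost everywhere on $[t_i,t_{i+1})$,

$$\frac d{ds}\varphi(s,x(s),z(s),v_i)=A\varphi+\varphi-\bar\varphi\ge-Ch,$$

with $C$ independent of $\alpha$ and $h$. The switches do not decrease $\varphi$. So, for small $h$, the final value of $\varphi$ is at least $a/2$.

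Since $\varphi_T\le0$ and $-C\le\partial_z\varphi\le0$, it follows that $L_0(x(T))-z(T)\ge a/(2C)$. That is,

$$J(0,x_0;\alpha[\mathbf v],\mathbf v)\ge z_0+a/(2C).$$

As $\alpha$ is arbitrary, this contradicts the definition of $z_0$. ∎

From now on $k$ is a large integer, $\delta:=k^{-1/4}$, and all constants are independent of $k$.

**LEMMA 7.3.** *There are a function $\psi(\xi)$, bounded and Lipschitz on the cube uniformly in $k$, and a smooth function $W(\xi,v)>0$, such that:*

(i) *$\psi(T,\cdot)\le L_0-\delta$ and $\psi(0,x_0)\ge J^*(0,x_0)-C\delta$;*

(ii) *on the cube, $W$ and its derivatives of order at most two are bounded by $k^Ce^{k\psi}$;*

(iii) *on $[0,T]\times X\times V\times U$,*

$$AW+kl_0W\ge\tfrac12\bar W\ge C^{-1}k^{-m}e^{k\psi}.$$

**Proof.** As in [11, Section 6], we first lengthen the time interval. For $0\le\varepsilon\le1$, let $\tilde J$ be the lower value of the game on $[-1,T+\varepsilon]$ with terminal cost $L_0$. Extend it to $\mathbb R^{n+1}$ as a constant in $t$ on either side of this interval. By (F1), $\tilde J$ is bounded and has a Lipschitz constant $\Lambda_1\geq1$, both independently of $\varepsilon$.

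Take $\varepsilon:=2\Lambda_1\delta$. Then $|\tilde J(T,\cdot)-L_0|\le\Lambda_1\varepsilon$. By (F2) and continuity, $\tilde J\ge J^*-\Lambda_1\varepsilon$ on $\Sigma$. Define

$$\psi_0(\xi):=\max_{y\in\mathbb R^{n+1}}\big[\tilde J(y)-|\xi-y|^2/(2\delta)\big].$$

This function is $\Lambda_1$-Lipschitz, and $\tilde J\le\psi_0\le\tilde J+C\delta$.

Let $\zeta$ run over a $(1/k)$-net of $[0,T]\times X$, contained in that set, with at most $Ck^{n+1}$ points. Let $y_\zeta$ attain the maximum in $\psi_0(\zeta)$, and put $\mathbf p_\zeta:=(y_\zeta-\zeta)/\delta$. This is a supergradient of $\tilde J$ at $y_\zeta$, so $|\mathbf p_\zeta|\le\Lambda_1$. Hence the time coordinate of $y_\zeta$ lies in $(-1,T+\varepsilon)$. The subsolution property of $\tilde J$ then gives $v_\zeta\in V$ such that

$$(7.1)\qquad \mathbf p_\zeta\cdot\big(1,f(y_\zeta,u,v_\zeta)\big)+l_0(y_\zeta,u,v_\zeta)\ge0\qquad\forall u\in U.$$

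With a constant $C_1$ to be chosen, put $e(t):=C_1\delta(T+1-t)$ and $\psi:=\psi_0-e$. Let

$$q_\zeta(\xi,v):=\psi_0(\zeta)+\mathbf p_\zeta\cdot(\xi-\zeta)-|\xi-\zeta|^2/\delta-|v-v_\zeta|^2-e(t),\qquad W:=\sum_\zeta e^{kq_\zeta}.$$

Taking $y=y_\zeta$ in the definition of $\psi_0(\xi)$, we get

$$(7.2)\qquad q_\zeta(\xi,v)\le\psi(\xi)-|\xi-\zeta|^2/(2\delta)-|v-v_\zeta|^2 .$$

This implies (ii). Property (i) holds if $C_1$ is large.

To prove (iii), fix $\xi\in[0,T]\times X$ and choose $\zeta$ within $1/k$ of $\xi$. For $|v-v_\zeta|\le1/k$ we have $q_\zeta(\xi,v)\ge\psi(\xi)-C/k$. By (H4),

$$(7.3)\qquad \bar W\ge C^{-1}k^{-m}e^{k\psi}.$$

Next,

$$AW+kl_0W=\bar W+\sum_\zeta e^{kq_\zeta}\big(k\,G^{u,v}q_\zeta-1\big).$$

Consider a term with $|\xi-\zeta|\le\delta^2$ and $|v-v_\zeta|\le\delta$. Then $|\xi-y_\zeta|\le C\delta$, and (7.1) gives $G^{u,v}q_\zeta\ge(C_1-C)\delta$, with $C$ independent of $C_1$. Choose $C_1\ge C+1$. Since $k\delta\ge1$, the term is nonnegative.

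For each of the other terms, (7.2) gives $q_\zeta\le\psi-\delta^3/2$, while $|kG^{u,v}q_\zeta-1|\le Ck^2$. Their sum is thus at most

$$Ck^{n+3}\exp(-k^{1/4}/2)\,e^{k\psi}$$

in absolute value. By (7.3), this is less than $\bar W/2$ for large $k$. ∎

The function $e^{-kz}W$ satisfies the first two inequalities of (3.4) for $x\in X$. Its range is exponentially large, so applying (F3) directly to a polynomial approximation would give only a logarithmic rate. We therefore place the large factor inside a square.

**Proof of Theorem 7.1.** By Lemma 7.2, only the rate remains to be proved. We use two standard properties of tensor-product Bernstein polynomials of order $D$ on a cube. They approximate a Lipschitz function uniformly within $CD^{-1/2}$ times its Lipschitz constant. They approximate a $C^2$ function in the $C^1$ norm within $CD^{-1/2}$ times its $C^2$ norm.

*Step 1: polynomial approximation.* Choose a polynomial $\omega(\xi)$ of degree at most $Ck^2$ with $|\omega-\psi|\le1/k$ on the cube. By Markov's inequality, its $C^2$ norm there is at most $k^C$. By Lemma 7.3(ii), the same holds for $a^*:=e^{-k\omega}W>0$.

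By Lemma 7.3(iii), on $[0,T]\times X\times V\times U$ we have

$$Aa^*+ka^*G^{u,v}\omega=e^{-k\omega}(AW+kl_0W)\ge\tfrac12\overline{a^*}\ge3\tau,\qquad\tau:=C^{-1}k^{-m}.$$

Add to $a^*$ a sufficiently high power of $1/k$, and approximate the result in $C^1$. This gives a polynomial $a(\xi,v)$ of degree at most $k^C$ such that $a\ge k^{-C}$ and $\|a\|_{C^1}\le k^C$ on the cube, and

$$(7.4)\qquad Aa+ka\,G^{u,v}\omega\ge2\tau,\qquad\bar a\ge\tau\qquad\text{on }[0,T]\times X\times V\times U.$$

*Step 2: the candidate.* Let $N$ be an odd integer of size $k^{C_2}$, where $C_2$ is a large constant. Put

$$F:=1+\frac kN(\omega-z),\qquad\varphi:=aF^N-\delta,\qquad r:=\omega(0,x_0)-2\delta .$$

On the cube, $|F-1|\le Ck/N$. By Lemma 7.3(i),

$$r\ge J^*(0,x_0)-C\delta .$$

*Step 3: the constraints.* Since $F$ does not depend on $v$,

$$A\varphi=F^{N-1}\big[F\,Aa+ka\,G^{u,v}\omega\big],\qquad-\partial_z\varphi=F^{N-1}\,ka .$$

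By (7.4), if $C_2$ is large, the bracket is at least $\tau$ on $[0,T]\times X\times Z\times V\times U$. Its degree, and its supremum on the cube, are at most $k^C$. So (F3) applies to the bracket with $d\le k^C$, and likewise to $ka$. As $F^{N-1}$ is a square of degree at most $k^C$, the first two constraints of $(P_d^*)$ hold for $d\ge k^C$.

For $x$ in the cube we have $-C\le\omega(T,x)-L_0(x)\le-\delta/2$. Hence

$$0\le F(T,x,L_0(x))^N\le e^{-k\delta/2}.$$

Since $k\delta=k^{3/4}$, it follows that $\delta/2\le-\varphi_T\le\delta$ on the cube for large $k$. So (F3) gives the third constraint for $d\ge k^C$.

Finally, let $z\in Z$, and evaluate at $(0,x_0,z)$. If $z\ge\omega(0,x_0)-\delta$, then $z+\bar\varphi\ge z-\delta\ge r$. Otherwise

$$F^N\ge(1+k\delta/N)^N\ge e^{k\delta/2},$$

so that $z+\bar\varphi\ge-M+\tau e^{k\delta/2}-\delta\ge r$ for large $k$. By the Markov–Lukács theorem, a univariate polynomial of degree $D$ that is nonnegative on $Z$ belongs to $\mathcal Q_{D+1}(Z)$. This gives the fourth constraint.

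We have shown that there is $C_3$ such that, for all large $k$,

$$r_d\ge J^*(0,x_0)-Ck^{-1/4}\qquad\text{whenever }d\ge k^{C_3}.$$

The theorem follows with $\gamma=1/(4C_3)$, after enlarging $C$ to cover small $d$. ∎

**COROLLARY 7.4.** *Assume* (H3)–(H4), *and suppose that $U$ also carries a probability measure satisfying the analogue of* (H4). *Assume the Isaacs condition*

$$\max_v\min_u\,(f\cdot p+l_0)=\min_u\max_v\,(f\cdot p+l_0)\qquad\forall(t,x,p).$$

*Let $\hat r_d$ be the value of $(P_d^*)$ for the game with the players exchanged and with costs $-l_0$, $-L_0$. Then, for some $C,\gamma>0$ and all $d\ge2$,*

$$r_d\le J^*(0,x_0)\le-\hat r_d,\qquad -\hat r_d-r_d\le Cd^{-\gamma}.$$

**Proof.** The lower value of the exchanged game is the negative of the upper value of the original one. The cutoff preserves the Isaacs condition, so the upper value equals $J^*$ [6]. Apply Theorem 7.1 to both games. ∎

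**Remark 7.5.** The exponent $\gamma$ has not been optimized, and it depends on the dimensions and on the descriptions of the sets. The polynomials constructed above take exponentially large values, and we make no claim about numerical conditioning. No rate is proved for $\sigma\ne0$.
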